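# Square-integrable functionals of long-memory sequences: two critical tails

Claude

*Autonomous unpublished manuscript*

We consider linear processes with coefficients $a_j\sim c_0j^{-\beta}$, $1/2<\beta<1$, and i.i.d. finite-variance innovations whose characteristic function decays polynomially. We determine which bounds on the innovation tail make the Ho–Hsing–Wu expansion valid for every function that is square integrable under the marginal law. For the variance bound and the central limit theorem no moment condition suffices, and neither does a sub-Gaussian tail. Both hold if $\mathrm E\exp(c|\varepsilon|^{1/(1-\beta)})<\infty$ for some $c>0$. For each non-decreasing $\psi(x)=o(x^{1/(1-\beta)})$, both fail for some smooth unimodal law with $\mathrm Ee^{\psi(|\varepsilon|)}<\infty$. For the non-central limit theorem of order $p<1/(2\beta-1)$, the critical tail is $x^{-\alpha}(\log x)^{\alpha(1-\beta)}$, where $1/\alpha=\beta\{1-p(2\beta-1)\}$. This bound suffices, and it cannot be multiplied by any function tending to infinity.

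Keywords: linear process; long-range dependence; Poincaré inequality; power rank; reduction principle.

## 1. Introduction

For a Gaussian sequence $X_t$ with long memory, the limit theory of $\sum_{t\le n}K(X_t)$ requires nothing of $K$ beyond $\mathrm EK^2(X_0)<\infty$. The Hermite rank of $K$ decides between the non-central limits of Dobrushin and Major (1979) and Taqqu (1979) and the Gaussian limits of Breuer and Major (1983). For a linear process $X_t=\sum_{j\ge0}a_j\varepsilon_{t-j}$ with non-Gaussian innovations, the corresponding theorems ask for more. This paper determines how far they can be extended to all square-integrable $K$.

Surgailis (1982) treated analytic $K$. Ho and Hsing (1996, 1997) introduced a martingale expansion that applies to non-smooth $K$, subject to moment bounds on local suprema of derivatives of smoothed versions of $K$. For indicators, Giraitis and Surgailis (1999) obtained the first-order limit with $2+\delta$ moments. Wu (2003) bounded the remainder of every order uniformly over classes of piecewise differentiable functions. In his results, $4+\gamma$ moments of $\varepsilon_0$ allow $K$ to grow like $|x|^{(1+\gamma)/2}$. Recent work treats infinite variance (Liu *et al.* 2023; Xiong *et al.* 2025) and functions that vary with $n$ (Scheffel *et al.* 2025). To our knowledge, no earlier theorem covers all square-integrable $K$ under a tail condition on the innovations.

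One might expect sufficiently many moments to remove the restrictions on $K$. We show that this is false, even for smooth unimodal innovations with tails lighter than Gaussian. The obstruction is a competition between two ways of reaching a high level $y$. Many innovations of moderate size can reach it together, with probability about $\exp(-cy^{1/(1-\beta)})$. A single innovation of size $x\gg y$ also reaches it, and keeps the process there for about $(x/y)^{1/\beta}$ steps. If the second way is the more likely, a square-integrable function can isolate these long visits. This gives our examples, and matching upper bounds show that the resulting thresholds are exact.

The closest negative result we know is that of Surgailis (2004). For bounded $K$ and tail index $\alpha\in(2,4)$ with $\alpha\beta<2$, he showed that single large innovations can produce stable limits at the scale $n^{1/(\alpha\beta)}$. For square-integrable $K$ we find that the worst scale is $n^{1/2+1/(2\alpha\beta)}$, which exceeds $\sqrt n$ for every $\alpha$. Superposing rare events on widely separated scales is a classical source of counterexamples; see Herrndorf (1983). Our upper bound for light tails combines a Poincaré inequality with finite Fisher information, as Johnson and Barron (2004) did for i.i.d. sums. Here the innovations need not satisfy a Poincaré inequality: long memory creates one for the remote part of the moving average.

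Section 2 states the results, Section 3 applies them to M-estimators, and Section 4 gives the proofs.

## 2. Main results

Throughout, the $\varepsilon_t$ are i.i.d. with mean zero, finite positive variance and characteristic function $\varphi$, and

$$a_0=1,\qquad a_j\sim c_0j^{-\beta},\quad c_0>0,\quad \tfrac12<\beta<1,\qquad |\varphi(u)|=O(|u|^{-\delta})\ \text{ for some }\delta>0. \tag{1}$$

The coefficients are fixed but otherwise arbitrary, in the examples as well. Put $d=1-\beta$ and $D=2\beta-1$, so that $1/d>2$. Let $F$ and $f$ be the distribution function and density of $X_0$. We write $\|\cdot\|$ for the $L^2(P)$ norm and $\|K\|_F=\|K(X_0)\|$.

By Lemma 3 below, $K_\infty(x)=\mathrm EK(X_0+x)$ is finite and infinitely differentiable for every $K\in L^2(F)$. Hence the remainder studied by Ho and Hsing (1997) and Wu (2003),

$$S_n(K;p)=\sum_{t=1}^n\Big[K(X_t)-\sum_{r=0}^pK_\infty^{(r)}(0)U_{t,r}\Big],\qquad U_{t,r}=\sum_{0\le j_1<\dots<j_r}\prod_{i=1}^ra_{j_i}\varepsilon_{t-j_i},\quad U_{t,0}=1,$$

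is defined on all of $L^2(F)$. The *power rank* of $K$ is the least $r\ge1$ with $K_\infty^{(r)}(0)\ne0$, and is infinite if there is none. Set

$$\Gamma_{n,p}=n\sum_{k=1}^nk^{-(p+1)D}.$$

This has order $n$, $n\log n$ or $n^{2-(p+1)D}$ according as $(p+1)D$ is greater than, equal to or less than 1. When $(p+1)D\neq1$, it is the order of Wu's bound on $\mathrm ES_n^2(K;p)$ for his classes $\mathcal K(\gamma)$.

Call an innovation law *regular* if it has finite variance and a symmetric unimodal $C^\infty$ density, and $\varphi$ decays faster than every power.

**Theorem 1.** *Let $\psi\ge0$ be non-decreasing with $\psi(x)=o(x^{1/d})$, and let $0<\delta_n\to0$. There are a regular innovation law with $\mathrm Ee^{\psi(|\varepsilon_0|)}<\infty$ and a non-decreasing $C^\infty$ function $K\in L^2(F)$ such that, for every $p\ge0$,*

$$\limsup_{n\to\infty}\frac{\|S_n(K;p)\|}{n\delta_n}=\infty,\qquad\text{and}\qquad \frac{S_n(K;p)}{\sqrt n}\ \text{ is not bounded in probability.}$$

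*The law satisfies the assumptions of Theorems 1–3 of Wu (2003), with $\kappa=1$, for all $p$ and $\gamma$.*

The ergodic theorem gives $\|S_n(K;p)\|=o(n)$, so the variance bound fails as badly as it can. The next theorem shows that the growth condition on $\psi$ is exact.

**Theorem 2.** *Assume (1) and*

$$\mathrm E\exp(c|\varepsilon_0|^{1/d})<\infty\quad\text{for some }c>0. \tag{2}$$

*For each $p\ge0$ there is a constant $C$ such that, for all $n$ and all $K\in L^2(F)$,*

$$\mathrm ES_n^2(K;p)\le C\,\Gamma_{n,p}\|K\|_F^2. \tag{3}$$

*If $(p+1)D>1$, then $S_n(K;p)/\sqrt n\Rightarrow N(0,\sigma^2)$ for some $\sigma^2=\sigma^2(K,p)\in[0,\infty)$.*

For power tails we find the exact worst order in probability. For $\alpha>2$, let

$$T_\alpha(x)=\Big\{\frac{(\log x)^{d}}{x}\Big\}^{\alpha}\quad(x\ge e),\qquad h=h(\alpha)=\frac12+\frac1{2\alpha\beta}.$$

**Theorem 3.** *Let $\alpha>2$.*

(i) *Assume (1) and $P(|\varepsilon_0|>x)=O\{T_\alpha(x)\}$. For each $p\ge0$ there is a constant $C$ such that, for all $n$ and all $K\in L^2(F)$,*

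$$\mathrm E|S_n(K;p)|\le C(\Gamma_{n,p}^{1/2}+n^h)\|K\|_F. \tag{4}$$

*For each fixed $K$, $\mathrm E|S_n(K;p)|=O(\Gamma_{n,p}^{1/2})+o(n^h)$.*

(ii) *Let $\omega(x)\to\infty$. There are a regular innovation law with $P(|\varepsilon_0|>x)=O\{\omega(x)T_\alpha(x)\}$ and a non-decreasing $C^\infty$ function $K\in L^2(F)$ such that, for every $p\geq0$, $S_n(K;p)/n^h$ is not bounded in probability.*

If $1\le p<1/D$, finite variance of the innovations suffices for

$$n^{pD/2-1}\sum_{t=1}^nU_{t,p}\Rightarrow Z_p, \tag{5}$$

where $Z_p$ is a non-zero multiple of the Hermite variable $Z_{p,\beta}$ of Wu (2003). See Surgailis (1982) and Giraitis *et al.* (2012, Chapter 4).

**Corollary 1.** *Assume (1).*

(i) *Let $1\le p<1/D$ and $\alpha_p=1/\{\beta(1-pD)\}$. If $P(|\varepsilon_0|>x)=O\{T_{\alpha_p}(x)\}$, then every $K\in L^2(F)$ of power rank at least $p$ satisfies*

$$n^{pD/2-1}\sum_{t=1}^n\{K(X_t)-\mathrm EK(X_t)\}\Rightarrow K_\infty^{(p)}(0)Z_p. \tag{6}$$

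*For any $\omega\to\infty$, there are a regular law with tail $O(\omega T_{\alpha_p})$ and a $K\in L^2(F)$ of power rank $p$ for which the left side of (6) is not tight.*

(ii) *Let $p>1/D$. Under (2), $n^{-1/2}\sum_{t\le n}\{K(X_t)-\mathrm EK(X_t)\}$ has a normal limit, possibly degenerate, for every $K\in L^2(F)$ of power rank at least $p$. For the law in Theorem 1, this sequence is not tight for some $K\in L^2(F)$ of power rank $p$.*

Inequality (3) also gives Wu's uniform bound with an arbitrary weight. For measurable $w\ge0$, let $\mathcal K_w$ consist of the functions $K(x)=\int_0^xg(y)w(y)\,dy$ with $\int g^2w\le1$. The choice $w(y)=(1+|y|)^\gamma$ gives $\mathcal K(\gamma)$.

**Corollary 2.** *Assume (1), (2) and $\int F(1-F)w<\infty$. Then, with $\mathrm E^*$ denoting outer expectation and $C$ independent of $n$ and $w$,*

$$\mathrm E^*\sup_{K\in\mathcal K_w}S_n^2(K;p)\le C\,\Gamma_{n,p}\int F(y)\{1-F(y)\}w(y)\,dy .$$

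*Remark 1.* We have $\alpha_p\ge\alpha_1=1/\{2\beta(1-\beta)\}>2$. Thus a fourth moment guarantees (6) with $p=1$ on all of $L^2(F)$ exactly when $\beta\le(2+\sqrt2)/4$. As $pD\uparrow1$, $\alpha_p\to\infty$. Beyond this boundary, (2) takes the place of a power tail.

*Remark 2.* The thresholds describe what a tail bound can guarantee. They are not necessary conditions on an individual law: the normal law violates (2), yet the classical theory applies to it. Since $1/d>2$, a law can have lighter tails than the normal and behave worse.

*Remark 3.* The condition on $\varphi$ in (1) follows from Wu's condition (5) with $\kappa=1$ and $p\ge1$. Indeed, $\varphi$ is Lipschitz, so $\int u^2|\varphi(u)|^2du<\infty$ implies $u^2|\varphi(u)|^3=O(1)$. We do not treat a non-constant slowly varying factor in $a_j$.

## 3. M-estimators

Theorem 4 of Wu (2003) requires the scores to lie, up to a constant, in one of his classes $\mathcal K(\gamma;I)$. For a real parameter and monotone scores, (4) replaces this by continuity in $L^2(F)$.

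Let $H(x,m)$ be non-increasing in $m$, with $H(\cdot,m)\in L^2(F)$, and put $c_r(m)=\partial_x^r\,\mathrm EH(X_0+x,m)|_{x=0}$. Let $m_n$ be a random variable such that $\sum_{t\le n}H(X_t,m)$ is non-negative for $m<m_n$ and non-positive for $m>m_n$.

**Theorem 4.** *Assume (1), $1\le p<1/D$ and $P(|\varepsilon_0|>x)=O\{T_{\alpha_p}(x)\}$. Suppose that $m\mapsto H(\cdot,m)\in L^2(F)$ is continuous at $m_0$, that $c_0(m_0)=0$ and $c_0'(m_0)<0$, and that $c_1,\dots,c_{p-1}$ vanish near $m_0$. Then*

$$n^{pD/2}(m_n-m_0)\Rightarrow c_p(m_0)Z_p/|c_0'(m_0)|.$$

The tail bound is again exact, as one sees by taking $H(x,m)=K(x)-m$ with the counterexample of Corollary 1(i).

## 4. Proofs

The constants $c,C>0$ may depend on the process and on fixed parameters, but not on $n$ or $K$. Except in the examples, we rescale so that $\mathrm E\varepsilon_0^2=1$. Write

$$Y_n=\sum_{j<n}a_j\varepsilon_{-j},\qquad R_n=\sum_{j\ge n}a_j\varepsilon_{-j},\qquad s_n=\|R_n\|\asymp (1+n)^{-D/2},\qquad K_n(b)=\mathrm EK(Y_n+b).$$

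Let $\mathcal F_t=\sigma(\varepsilon_i:i\le t)$. Then $K_n(R_n)=\mathrm E[K(X_0)\mid\mathcal F_{-n}]$.

By (1), $|\varphi(u)|<1$ for $u\ne0$, and $|\varphi(u)|\le e^{-u^2/4}$ near zero. After decreasing $\delta$, we therefore have

$$|\varphi(u)|\le(1+u^2)^{-\delta},\qquad u\in\mathbb R. \tag{7}$$

So $R_n$ has a bounded smooth density $g_n$. For each $k$, the densities $f_n$ of $Y_n$ have uniformly bounded continuous $k$th derivatives for all large $n\le\infty$.

**Lemma 1.** (i) *For large $n$, $g_n(y)\ge c/s_n$ whenever $|y|\le s_n$.*

(ii) *There are an integer $\kappa$, a number $\theta\in(0,1)$ and numbers $b_i\asymp i^{-\beta}$ such that, for large $i$, the law of the block sum $\sum_{i\kappa\le j<(i+1)\kappa}a_j\varepsilon_{-j}$ dominates $\theta$ times the uniform law on $[-b_i,b_i]$.*

**Proof.** The variables $R_n/s_n$ are asymptotically standard normal. By (7), their characteristic functions are bounded for large $n$ by $(1+cu^2/n)^{-\delta n}\le(1+c\delta u^2)^{-1}$. Their densities therefore converge uniformly, which gives (i).

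The same argument gives a $\kappa>1/\delta$ for which the continuous density of $\varepsilon_1+\dots+\varepsilon_\kappa$ is positive at zero. By (7) and dominated convergence, the density of the $i$th block sum divided by $a_{i\kappa}$ converges uniformly to this density. This proves (ii). □

We may thus generate the blocks of large index independently as follows. With probability $\theta$ a block is declared *uniform* and is drawn uniformly from $[-b_i,b_i]$. Otherwise it is drawn from the residual law. This is the usual Doeblin splitting.

**Lemma 2.** *For $\eta\in(0,1)$, $R\ge1$, $n\ge1$ and $y\in\mathbb R$,*

$$P(|X_0-y|\le R)\le C_\eta\exp(C_\eta R^{1/d})f(y)^{1-\eta}, \tag{8}$$

$$g_n(y)\ge\exp\{-C(n+|y|^{1/d})\}. \tag{9}$$

**Proof.** Let $M=1+\lceil2/\theta\rceil$, let $N$ be large, and let $I\subset[N,MN)$ have $N$ elements. Let $W$ be a sum of independent uniform variables on $[-b_i,b_i]$, $i\in I$, and put $B=\sum_{i\in I}b_i\asymp N^d$.

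The density $g_W$ is even, log-concave and supported on $[-B,B]$. We have $g_W(0)\le CN$ and

$$g_W(B/2)\ge(2/B)P(W\ge B/2)\ge(2/B)4^{-N}\ge e^{-CN}. \tag{10}$$

By concavity, $\log g_W$ has Lipschitz constant at most $CN/B\le CN^\beta$ on $[-B/4,B/4]$. Hoeffding's inequality gives $P(|W|>B/8)\le2e^{-cN}$. For $R\le B/16$, considering $|z|\le B/4-R$ and $|z|>B/4-R$ separately, we obtain

$$P(|W-z|\le R)\le2e^{-cN}+2Re^{CRN^\beta}g_W(z).$$

With probability at least $1-e^{-cN}$, at least $N$ blocks with index in $[N,MN)$ are uniform. Condition on everything except the values of the first $N$ of them, apply the last inequality, and average. With $m=P(|X_0-y|\le R)$, this gives

$$m\le3e^{-cN}+2Re^{CRN^\beta}f(y),\qquad N\ge C_1R^{1/d},$$

for almost every $y$, and hence by continuity for every $y$.

If $m>0$, take $N=\lceil C_1R^{1/d}+c^{-1}\log(6/m)\rceil$, so that the first term is at most $m/2$. Since $\beta+d=1$, Young's inequality gives $CRN^\beta\le c\eta N+C_\eta R^{1/d}$. Thus $m^{1+\eta}\le C_\eta\exp(C_\eta R^{1/d})f(y)$. As $f$ is bounded, (8) follows.

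For (9), take $I=[N,2N)$ and $N=\lceil C_2(n+|y|^{1/d})\rceil$, where $C_2\ge1$ is so large that $B/2\ge|y|+2s_0$. All blocks in $I$ are uniform with probability $\theta^N$. Independently, the rest of $R_n$ lies in $[-2s_0,2s_0]$ with probability at least $3/4$. Now apply (10). □

**Lemma 3.** *For each $r\ge0$ there are $n_0$ and $C$ such that, for all $K\in L^2(F)$ and $n_0\le n\le\infty$, the function $K_n$ is $C^r$ and*

$$|K_n^{(r)}(b)|\le C\exp(C|b|^{1/d})\|K\|_F. \tag{11}$$

*For $n_0\le n<\infty$,*

$$\|K_n^{(r)}(R_n)\|\le C\|K\|_F,\qquad \mathrm EK_n^{(r)}(R_n)=K_\infty^{(r)}(0). \tag{12}$$

**Proof.** Let $g$ be a density with bounded $k$th derivative, $k>r$, and put $m=\int_{y-1}^{y+1}g$. On $[y-v,y+v]$, $0<v\le1$, compare $g$ with its Taylor polynomial of degree $k-1$. Equivalence of norms on polynomials gives $v^r|g^{(r)}(y)|\le C(m/v+v^k)$. Taking $v=m^{1/(k+1)}$ and $k$ large yields

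$$|g^{(r)}(y)|\le C\Big(\int_{y-1}^{y+1}g\Big)^{7/8}. \tag{13}$$

By independence, $\frac34P(|Y_n-y+b|\le1)\le P(|X_0-y|\le|b|+1+2s_0)$. So (13) and (8), with $\eta=1/7$, give

$$|f_n^{(r)}(y-b)|\le C\exp(C|b|^{1/d})f(y)^{3/4}.$$

Moreover $\int|K|f^{3/4}\le\|K\|_F(\int f^{1/2})^{1/2}$, and $\int f^{1/2}<\infty$ because $\mathrm EX_0^2<\infty$. We may therefore differentiate under the integral to get $K_n^{(r)}(b)=(-1)^r\int K(y)f_n^{(r)}(y-b)\,dy$, and (11) follows.

Next let $g$ be a density with finite variance that is smooth enough for (13) to hold for its first two derivatives. Put $M(y)=|g'(y)|+\sup_{|z-y|\le1}|g''(z)|$. By (13) and Chebyshev's inequality, $M(y)\le C(1+|y|)^{-7/4}$. Taylor's formula at the point $y-g'(y)/M(y)$, together with $g\ge0$, gives Glaeser's inequality $g'^2\le2Mg$.

Choose $r$ disjoint finite sets of indices whose partial sums have such densities $g_{[1]},\dots,g_{[r]}$, with associated functions $M_1,\dots,M_r$. For large $n$ we have $f_n^{(r)}=g_{[1]}'*\dots*g_{[r]}'*\mu_n$, where $\mu_n$ is the law of the remaining terms. By the Cauchy–Schwarz inequality,

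$$(f_n^{(r)})^2\le2^rf_n\cdot(M_1*\dots*M_r*\mu_n).$$

The $M_i$ are integrable, so a second application gives

$$\Big(\int|K(y)f_n^{(r)}(y-b)|\,dy\Big)^2\le C\,\mathrm EK^2(Y_n+b).$$

For $r=0$ this inequality is immediate. Integrating over the law of $R_n$ proves the first part of (12). It also justifies Fubini's theorem, which gives the second part because $\mathrm Ef_n^{(r)}(y-R_n)=f^{(r)}(y)$. □

In particular, $K\mapsto S_n(K;p)$ is a bounded linear map from $L^2(F)$ to $L^2(P)$.

**Lemma 4.** *Let $K(x)=e^{iux}$, and suppose $\mathrm E|\varepsilon_0|^\nu<\infty$, where $2\le\nu\le4$ and $\nu\beta\ne2$. Then*

$$\|S_n(K;p)\|^2\le C_u(\Gamma_{n,p}+n^{3-\nu\beta}).$$

*If $\nu=4$ and $(p+1)D>1$, there are centred stationary sequences $Z_t^{(m)}\in L^2$, depending only on $\varepsilon_t,\dots,\varepsilon_{t-m}$, such that*

$$\lim_{m\to\infty}\sup_nn^{-1/2}\Big\|S_n(K;p)-\sum_{t=1}^nZ_t^{(m)}\Big\|=0.$$

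**Proof.** Put $\zeta_j(x)=e^{iua_jx}-\varphi(ua_j)$. For finite $J\subset\{0,1,\dots\}$, put $\Phi_J=\prod_{j\notin J}\varphi(ua_j)$. Expand the product $\mathrm E[e^{iuX_t}\mid\varepsilon_t,\dots,\varepsilon_{t-m}]$ and let $m\to\infty$. This shows that the $t$th summand of $S_n(K;p)$ is $\sum_{J\ne\emptyset}Z_{t,J}$, where

$$Z_{t,J}=\Phi_J\prod_{j\in J}\zeta_j(\varepsilon_{t-j})-\mathbf 1(|J|\le p)\,\Phi_\emptyset\prod_{j\in J}iua_j\varepsilon_{t-j}.$$

The variables $Z_{t,J}$ and $Z_{t',J'}$ are orthogonal unless $t-J=t'-J'$.

Let $\bar a_j=(1+j)^{-\beta}$ for $j\ge0$ and $\bar a_j=0$ otherwise. We have

$$\|\zeta_j(\varepsilon_0)\|\le C\bar a_j,\qquad\|\zeta_j(\varepsilon_0)-iua_j\varepsilon_0\|\le C\bar a_j^{\nu/2},\qquad|\Phi_J-\Phi_\emptyset|\le C\sum_{j\in J}\bar a_j^2.$$

Hence $\|Z_{t,J}\|$ is at most $\prod_{j\in J}(C\bar a_j)$ if $|J|>p$, and at most $C\sum_{i\in J}\bar a_i^{\nu/2}\prod_{j\in J\setminus\{i\}}\bar a_j$ if $|J|\le p$.

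Put $\rho_k=\sum_j\bar a_j\bar a_{j+k}\le C(1+|k|)^{-D}$. The sets with $|J|>p$ contribute to $\|S_n(K;p)\|^2$ at most

$$\sum_{r>p}\frac1{r!}\sum_{t,t'\le n}(C\rho_{t-t'})^r\le C\Gamma_{n,p}.$$

The sets with $|J|=r\le p$ contribute at most

$$C\sum_{l\in\mathbb Z^r}\Big(\sum_{t=1}^n\bar a_{t-l_1}^{\nu/2}\bar a_{t-l_2}\cdots\bar a_{t-l_r}\Big)^2\le Cn\sum_{|k|<n}\rho_k^{r-1}\sum_j(\bar a_j\bar a_{j+k})^{\nu/2}.$$

The innermost sum is $O\{(1+|k|)^{1-\nu\beta}\}$ if $\nu\beta<2$, and is summable in $k$ if $\nu\beta>2$. This proves the first assertion.

For the second, take $Z_t^{(m)}=\sum_{\emptyset\ne J\subset[0,m]}Z_{t,J}$. The bounds above are at most $n$ times a convergent series of non-negative terms, indexed by the lag $k$ and by tuples $(j_1,\dots,j_r)$. After the $Z_t^{(m)}$ are subtracted, only terms with $\max_i j_i>m$ remain. Their sum tends to zero. □

**Lemma 5.** *Fix $q\geq0$. There are frequencies $u_0,\dots,u_q$ such that any real numbers $v_0,\dots,v_q$ are the values $Q_\infty^{(r)}(0)$, $0\le r\le q$, of some $Q(x)=\operatorname{Re}\sum_k\lambda_ke^{iu_kx}$ with $\sum_k|\lambda_k|\le C\max_r|v_r|$. Consequently, every $K\in L^2(F)$ can be written as $K=Q+G$, where*

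$$\sum_k|\lambda_k|+\|G\|_F\le C\|K\|_F,\qquad G_\infty^{(r)}(0)=0\quad(0\le r\le q). \tag{14}$$

**Proof.** Choose distinct $u_k$ with $\mathrm Ee^{iu_kX_0}\ne0$, and solve the Vandermonde system $\sum_k\lambda_k(iu_k)^r\mathrm Ee^{iu_kX_0}=v_r$. For (14), take $v_r=K_\infty^{(r)}(0)$ and use (11). □

If $q\ge p$, then $S_n(G;p)=\sum_{t\le n}G(X_t)$. The next two lemmas control this sum under the two tail conditions.

**Lemma 6.** *Assume (2). For large $n$ and every $v\in C^1$ with $v(R_n),v'(R_n)\in L^2$,*

$$\|v(R_n)-\mathrm Ev(R_n)\|\le Cs_n\|v'(R_n)\|.$$

**Proof.** We first show that

$$P(R_n>y)\le Cs_ng_n(y),\qquad y\ge0. \tag{15}$$

For $\Delta>s_j$, put $z=(\Delta/a_j)^{1/d}$. Then $z\ge cj^{1/(2d)}$ and $\Delta^{1/d}=a_j^{1/d}z$. Since $2d<1$, we have $j+\Delta^{1/d}=o(z)$ as $j\to\infty$, uniformly in $\Delta$. By (2) and (9), for large $j$,

$$P(a_j\varepsilon_0>\Delta)\le Ce^{-cz}\le e^{-j}g_j(\Delta),\qquad\Delta>s_j. \tag{16}$$

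For $j\ge n$, let $\Delta_j=y-\sum_{n\le i<j}a_i\varepsilon_{-i}$. The sequence $g_j(\Delta_j)$ is a non-negative martingale with mean $g_n(y)$. Let $\tau$ be the first $j\ge n$ with $\Delta_j\le s_j$. On $\{R_n>y\}$ we have $\tau<\infty$.

By Lemma 1(i) and optional stopping,

$$P(\tau<\infty,\ |\Delta_\tau|\le s_\tau)\le Cs_n\mathrm E[g_\tau(\Delta_\tau);\tau<\infty]\le Cs_ng_n(y).$$

If instead $\Delta_\tau<-s_\tau$, then $\tau=j+1$ for some $j\ge n$ with $a_j\varepsilon_{-j}>\Delta_j>s_j$. By (16), this has probability at most

$$\sum_{j\ge n}e^{-j}\mathrm Eg_j(\Delta_j)=g_n(y)\sum_{j\ge n}e^{-j}\le Cs_ng_n(y).$$

This proves (15). The same argument applies to $-R_n$.

Put $\bar v=v-v(0)$. Then

$$\mathrm E\bar v^2(R_n)\le2\int_0^\infty|\bar vv'|(y)P(R_n>y)\,dy+2\int_{-\infty}^0|\bar vv'|(y)P(R_n<y)\,dy\le Cs_n\|\bar v(R_n)\|\,\|v'(R_n)\|,$$

and the lemma follows. □

**Lemma 7.** *Assume $P(|\varepsilon_0|>x)=O\{T_\alpha(x)\}$ with $\alpha>2$. Let $k=q+1$ satisfy $k>\alpha$ and $kD/2\ge\alpha\beta-1$. If $G\in L^2(F)$ and $G_\infty^{(r)}(0)=0$ for $0\le r\le q$, then*

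$$\mathrm E|G_L(R_L)|\le CL^{(1-\alpha\beta)/2}\|G\|_F,\qquad L\ge1.$$

**Proof.** We may suppose that $L$ is large and $\|G\|_F=1$. Put $\vartheta=L^{1-\alpha\beta}$ and $A=(\lambda\log L)^d$. By (11), we can fix $\lambda>0$ so small that

$$B:=\sup_{|b|\le A}|G_L^{(k)}(b)|\le C\vartheta^{-1/4}.$$

Let $z_j=a_j\varepsilon_{-j}/A$ and $z_j'=z_j\mathbf 1(|z_j|\le1)$. Integrating the tail bound, with $1<\alpha<k$, shows that each of $P(|z_j|>1)$, $|\mathrm Ez_j'|$ and $\mathrm E|z_j'|^k$ is at most $CT_\alpha(A/a_j)$. Also

$$\sum_{j\ge L}T_\alpha(A/a_j)\le CA^{-\alpha}\sum_{j\ge L}j^{-\alpha\beta}(\log j)^{\alpha d}\le C\vartheta.$$

Rosenthal's inequality gives $\mathrm E|\sum_{j\ge L}z_j'|^k\le C(\vartheta^k+s_L^k+\vartheta)\le C\vartheta$. Hence $\mathrm E\min(|R_L/A|^k,1)\le C\vartheta$. In particular,

$$P(|R_L|>A)\le C\vartheta,\qquad\mu^k:=\mathrm E[|R_L|^k;|R_L|\le A]\le CA^k\vartheta.$$

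Thus $\mu\le1$ and $B\mu^k\le C\vartheta^{1/2}$.

For $r\le q$, (12) gives

$$\mathrm EG_L^{(r)}(R_L)=0,\qquad \mathrm E[|G_L^{(r)}(R_L)|;|R_L|>A]\le C\vartheta^{1/2}. \tag{17}$$

Put $e_r=|G_L^{(r)}(0)|$. Expand $G_L^{(r)}(R_L)$ about zero on $\{|R_L|\le A\}$ and take expectations. By (17) and Hölder's inequality,

$$e_rP(|R_L|\le A)\le C\vartheta^{1/2}+\sum_{i=r+1}^qe_i\mu^{i-r}+B\mu^{k-r}.$$

Multiply by $\mu^r$ and use downward induction on $r$. This gives $e_r\mu^r\le C\vartheta^{1/2}$ for all $r\le q$. A final Taylor expansion and (17) yield

$$\mathrm E|G_L(R_L)|\le\sum_{r=0}^qe_r\mu^r+B\mu^k+C\vartheta^{1/2}\le C\vartheta^{1/2}.\qquad\square$$

Both examples come from one construction. There is an $A_0\ge1$, depending only on the coefficients, such that independent centred variables $\xi_j$ bounded by $M$ satisfy

$$P\Big(\Big|\sum_ja_j\xi_j\Big|>A_0Mv^d\Big)\le2e^{-v},\qquad v\ge1. \tag{18}$$

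Indeed, the terms with $j<v$ sum to at most $CMv^d$ in absolute value. Hoeffding's inequality handles the others, since $v\sum_{j\ge v}a_j^2\le Cv^{2d}$.

Let $\xi$ have a symmetric unimodal $C^\infty$ density supported on $[-1,1]$, with $P(\xi>1/2)>0$. Take numbers $1=x_0<x_1<\cdots$, positive numbers $\pi_k$ with $\pi_0=1$, and positive integers $L_k\to\infty$. Put

$$y_k=\frac{x_k}{6}\min_{L_k<j\le3L_k}a_j,$$

and suppose that, for all $k\ge1$,

$$\pi_k(x_k^2+L_k)\le4^{-k}\pi_{k-1},\qquad y_k\ge3A_0x_{k-1}\{\log(1/\pi_k)\}^d. \tag{19}$$

Define $\varepsilon_t=x_{\Lambda_t}\xi_t$. Here all variables are independent, the $\xi_t$ are copies of $\xi$, $P(\Lambda_t=k)=\pi_k$ for $k\ge1$, and $\Lambda_t=0$ with the remaining probability. This law is regular, because every $x_k\ge1$ and $\sum\pi_kx_k^2<\infty$.

**Lemma 8.** *Under (19), there are integers $n_k\asymp1/\pi_k$ and a non-decreasing $C^\infty$ function $K\in L^2(F)$ with the following property. For every $p\ge0$, each of the inequalities*

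$$\|S_{6L_k}(K;p)\|>c2^{-k}L_k,\qquad P\big\{|S_{n_k}(K;p)|>c2^{-k}(n_kL_k)^{1/2}\big\}>c \tag{20}$$

*holds for infinitely many $k$.*

**Proof.** *Step 1: the marginal tail.* Split $X_t$ into three centred sums, according as $\Lambda_{t-j}<k$, $=k$ or $>k$. We bound the probability that each exceeds $y_k/3\ge1$ in absolute value.

For the first sum, (18) and (19) give the bound $2\pi_k$. For the second, use a union bound for $j<L_k$ and Chebyshev's inequality for $j\ge L_k$. As $y_k\asymp x_kL_k^{-\beta}$, this gives

$$\pi_kL_k+C\pi_kx_k^2L_k^{-D}/y_k^2\le C\pi_kL_k.$$

For the third, Chebyshev's inequality gives $C\sum_{l>k}\pi_lx_l^2\le C\pi_k$. Therefore

$$P(|X_t|>y_k)\le C\pi_kL_k. \tag{21}$$

The same proof applies to $X_t^{(i)}=X_t-a_{t-i}\varepsilon_i$ for any $i\le t$.

Let $\chi$ be non-decreasing and $C^\infty$, equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Put $\chi_k(x)=\chi(x/y_k)$. By (21),

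$$\|\chi_k\|_F^2\le C\pi_kL_k,\qquad|(\chi_k)_\infty^{(r)}(0)|=|\mathrm E\chi_k^{(r)}(X_0)|\le C_r\pi_kL_k. \tag{22}$$

*Step 2: long visits.* We claim that, for large $k$,

$$P\Big\{\sum_{t=1}^n\chi_k(X_t)\ge L_k\Big\}\ge cn\pi_k,\qquad6L_k\le n\le1/\pi_k. \tag{23}$$

For $1\le i\le n/2$, let $E_i=\{\Lambda_i=k,\ \xi_i>1/2\}$. Let $E_i'$ be the event that no other of these events occurs, and that $|X_t^{(i)}|\le y_k$ for at least $L_k$ of the $2L_k$ times $t\in(i+L_k,i+3L_k]$.

The event $E_i'$ is independent of $E_i$. By (21) and Markov's inequality, $P(E_i')\ge\frac12-C\pi_kL_k\ge\frac14$. The events $E_i\cap E_i'$ are disjoint. On each of them, $X_t\ge3y_k-y_k=2y_k$ for at least $L_k$ times $t\le n$. This proves (23).

*Step 3: the remainders.* Put $\tilde\chi_k=(\pi_kL_k)^{-1/2}\chi_k$, so that $\|\tilde\chi_k\|_F\le C$. Fix $p$ and let $k$ be large.

At $n=6L_k$, (23) gives $\|\sum_{t\le n}\tilde\chi_k(X_t)\|\ge cL_k$. By (22), the terms subtracted in $S_n(\tilde\chi_k;p)$ have norm $O\{L_k(\pi_kL_k)^{1/2}\}=o(L_k)$. Thus

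$$\|S_{6L_k}(\tilde\chi_k;p)\|\ge cL_k. \tag{24}$$

Next take $n_k=\lfloor\eta/\pi_k\rfloor$, with $\eta\in(0,1)$ fixed so that $n_k\mathrm E\chi_k(X_0)\le L_k/4$. For $r\ge1$ the covariances of $U_{t,r}$ tend to zero, so $\|\sum_{t\le n}U_{t,r}\|=o(n)$. By (22), the terms of orders $1,\dots,p$ in $S_{n_k}(\chi_k;p)$ have norm $o(L_k)$. Now (23) gives $P\{S_{n_k}(\chi_k;p)\ge L_k/2\}\ge c$, and hence

$$P\big\{S_{n_k}(\tilde\chi_k;p)\ge\tfrac12(n_kL_k)^{1/2}\big\}\ge c. \tag{25}$$

*Step 4: one function for all scales.* For $e\in\{0,1\}^{\mathbb N}$, put $K^e=\sum_ke_k2^{-k}\tilde\chi_k$. The sum is locally finite because $y_k\to\infty$, so $K^e$ is non-decreasing and $C^\infty$. The map $e\mapsto K^e\in L^2(F)$ is continuous in the product topology. Each inequality in (20) therefore defines an open set of sequences $e$.

Changing $e_k$ changes $S_n(K^e;p)$ by $\pm2^{-k}S_n(\tilde\chi_k;p)$. By (24) and (25), for large $k$ and a sufficiently small fixed $c$, each inequality in (20) holds for at least one of the two values of $e_k$, whatever the other coordinates are. So for each $p$ and $k_0$, the set on which a given one of these inequalities holds for some $k\ge k_0$ is open and dense. Baire's theorem provides an $e$ in all these sets. □

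**Proof of Theorem 1.** Since $1/d>2$, we may replace $\psi(x)$ by $\psi(x)+x^2$. Choose $L_k\ge8^k$ so large that $\delta_{6L_k}\le4^{-k}$ and $a_j>0$ for $j>L_k$. Put $\pi_k=e^{-2\psi(x_k)}$, and choose $x_k\ge x_{k-1}+1$ successively so that (19) holds. This is possible because $y_k$ is a fixed positive multiple of $x_k$, whereas $\psi(x_k)^d=o(x_k)$.

We have $\mathrm Ee^{\psi(|\varepsilon_0|)}\le e^{\psi(1)}+\sum_ke^{-\psi(x_k)}<\infty$. Both conclusions follow from (20), since $2^{-k}/\delta_{6L_k}\to\infty$ and $2^{-k}L_k^{1/2}\to\infty$.

Finally, $\varepsilon_0$ has all moments, and its density $f_1$ satisfies

$$\int|f_1^{(r)}(x)|^2(1+|x|)^\gamma dx\le C\sup_x|f_1^{(r)}(x)|\ \mathrm E(1+x_{\Lambda_0})^\gamma<\infty$$

for all $r,\gamma\ge0$. These are Wu's assumptions. □

**Proof of Theorem 2.** Choose $q\ge p$ with $(q+1)D>2$, and write $K=Q+G$ as in Lemma 5. By (12) and (14), the variables $G_n^{(r)}(R_n)$ are centred for $r\le q$ and large $n$. Applying Lemma 6 to each of them in turn, we obtain

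$$\|\mathrm E[G(X_n)\mid\mathcal F_0]\|=\|G_n(R_n)\|\le Cs_n^{q+1}\|G_n^{(q+1)}(R_n)\|\le Cn^{-(q+1)D/2}\|K\|_F. \tag{26}$$

The right side is summable. The covariances of $G(X_t)$ are therefore summable, and $\|S_n(G;p)\|^2\le Cn\|K\|_F^2$. Lemma 4 with $\nu=4$ bounds $S_n(Q;p)$, and (3) follows.

Now let $(p+1)D>1$. We use the theorem of Gordin (1969): if $Z_t$ is stationary, ergodic, adapted, centred and square integrable, and $\sum_n\|\mathrm E[Z_n\mid\mathcal F_0]\|<\infty$, then $n^{-1/2}\sum_{t\le n}Z_t$ converges to a centred normal law whose variance is the limit of its variances.

By (26), this applies to $G(X_t)+Z_t^{(m)}$, where $Z_t^{(m)}$ is the approximation for $Q$ supplied by Lemma 4. By that lemma, the limiting standard deviations form a Cauchy sequence in $m$, and the normalized approximation error tends to zero in $L^2$ uniformly in $n$. The central limit theorem follows on letting $m\to\infty$. □

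**Proof of Theorem 3.** (i) Since $\alpha\beta>1$, we have $2-1/(\alpha\beta)<\min(\alpha\beta,2)$. So we can choose $\nu\in(2,\min(\alpha,2/\beta))$ with $3-\nu\beta<2h$. By Lemma 4, every trigonometric polynomial $Q$ satisfies

$$\|S_n(Q;p)\|=O(\Gamma_{n,p}^{1/2})+o(n^h). \tag{27}$$

Write $K=Q+G$ as in Lemma 5, with $q\ge p$ as in Lemma 7. The variables $G(X_t)-\mathrm E[G(X_t)\mid\mathcal F_{t-L}]$ have norm at most $\|G\|_F$ and are orthogonal at lags of at least $L$. Hence

$$\mathrm E|S_n(G;p)|\le C\{(nL)^{1/2}+nL^{(1-\alpha\beta)/2}\}\|G\|_F.$$

For $L=\lceil n^{1/(\alpha\beta)}\rceil$ this is at most $Cn^h\|K\|_F$. Together with (14) and (27), it proves (4).

By the explicit order of $\Gamma_{n,p}$, either $n^{2h}=O(\Gamma_{n,p})$ or $\Gamma_{n,p}=o(n^{2h})$. In the first case the assertion for fixed $K$ is contained in (4). In the second, (4) and (27) give

$$\limsup_{n\to\infty}n^{-h}\mathrm E|S_n(K;p)|\le C\|K-Q\|_F$$

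for every trigonometric polynomial $Q$ with arbitrary real frequencies. These are dense in $L^2(F)$.

(ii) We may assume $1\le\omega(x)\le\log x$ for $x\ge e$. Given $x_{k-1}$ and $\pi_{k-1}$, put

$$M_k=(8^{k\beta}x_{k-1})^\alpha,\qquad\pi_k=M_kT_\alpha(x_k),\qquad L_k=\Big\lfloor c_1\Big\{\frac{x_k}{x_{k-1}(\log x_k)^d}\Big\}^{1/\beta}\Big\rfloor,$$

where $x_k$ is to be chosen large.

The first condition in (19) holds for large $x_k$, since $\alpha>2>1/\beta$. For the second, note that $\log(1/\pi_k)\le\alpha\log x_k$ and $y_k\ge c\,c_1^{-\beta}x_{k-1}(\log x_k)^d$. So it holds if $c_1$ is small, depending only on $\alpha$ and the coefficients.

We may also require

$$\pi_k\le2^{-k}\omega(x)T_\alpha(x),\qquad e\le x\le x_k.$$

Indeed, $T_\alpha$ is decreasing, so this is automatic where $\omega(x)\ge2^kM_k$. The remaining $x$ form a bounded set, and $\pi_k\to0$ as $x_k\to\infty$. It follows that $P(|\varepsilon_0|>x)\le\sum_{k:\,x_k>x}\pi_k\le\omega(x)T_\alpha(x)$.

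Finally, $L_k^{\alpha\beta}\ge c8^{k\alpha\beta}/\pi_k$, so $L_k\ge c8^kn_k^{1/(\alpha\beta)}$. Thus $2^{-k}(n_kL_k)^{1/2}\ge c2^{k/2}n_k^h$, and (20) completes the proof. □

**Proof of Corollary 1.** In (i), $h(\alpha_p)=1-pD/2$ and $\Gamma_{n,p}=o(n^{2-pD})$. So (6) follows from Theorem 3(i) and (5). The convergence in (ii) is Theorem 2 with $p-1$ in place of $p$.

For the counterexamples, take $K$ from Theorem 3(ii) or Theorem 1, respectively. By Lemma 5, choose $Q$ so that $(K-Q)_\infty^{(r)}(0)$ is 0 for $r<p$ and 1 for $r=p$. Then

$$\sum_{t=1}^n(K-Q)(X_t)=S_n(K;p)-S_n(Q;p)+\sum_{t=1}^nU_{t,p}.$$

In (i), the law constructed has all moments of order below $\alpha_p$, so (27) applies. By (27) and (5), the last two terms are $O_P(n^{1-pD/2})$. In (ii) they are $O_P(\sqrt n)$, by Lemma 4 and the bound $|\mathrm EU_{0,p}U_{k,p}|\le C\rho_k^p$. In each case the first term is not tight at that scale. □

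**Proof of Corollary 2.** We follow the argument for Theorem 1 of Wu (2003). Put $S_n(y)=S_n(\mathbf 1_{(-\infty,y]};p)$. Applying (3) to $\mathbf 1_{(-\infty,y]}-F(y)$ gives

$$\mathrm E\int S_n^2(y)w(y)\,dy\le C\Gamma_{n,p}\int F(1-F)w.$$

By (8), $0<F<1$. Hence $w$ is locally integrable, and the bound $K^2(x)\le|\int_0^xw|$ gives $\mathcal K_w$ a square-integrable envelope.

If $K(x)=\int_0^xgw$ and $g$ has compact support, Fubini's theorem gives $S_n(K;p)=-\int g(y)S_n(y)w(y)\,dy$. By truncation and (11), this identity extends to all of $\mathcal K_w$ on the almost sure event $\int S_n^2w<\infty$. The Cauchy–Schwarz inequality now bounds the supremum by $\int S_n^2w$. □

**Proof of Theorem 4.** Fix $z$ and put $m=m_0+zn^{-pD/2}$. Apply (4) and (11) to $H(\cdot,m)-H(\cdot,m_0)$, whose norm tends to zero, and apply (6) to $H(\cdot,m_0)$. This gives

$$n^{pD/2-1}\sum_{t=1}^nH(X_t,m)\Rightarrow zc_0'(m_0)+c_p(m_0)Z_p.$$

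A negative sum implies $m_n\le m$, and a positive sum implies $m_n\ge m$. Since $z$ is arbitrary, the theorem follows. □
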